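# The price of stopping early under optimal differential privacy composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative differentially private mechanism that stops early can return its unused privacy budget. Hartmann, Bindschaedler, Bentkamp and West showed that this refund is safe if $\delta$ is multiplied by the number $n$ of possible stopping points. They left open how much this loses for the optimal composition theorem. We determine the worst case.

Suppose that the charge at each stopping point is at most $\varepsilon$ and is certified by the optimal composition theorem at level $\delta\le 1/100$. With $\Lambda=\ln(1/\delta)$, the factor $n$ can be replaced by $(\Lambda+3)(\Lambda+\ln\Lambda+3\varepsilon+3)/e$. The charges stay as they are, the number of iterations does not enter, and the privacy parameters of the steps may be chosen adaptively.

For fixed $\varepsilon$ and $\delta\to0$ the bound is sharp, including its constant: repeated randomized response forces a factor $(1/e-o(1))\Lambda^2$. In the same limit, the factor $n$ is asymptotically optimal for $n=o(\Lambda^2)$, and using the optimal composition theorem as a privacy filter also costs exactly $(1/e+o(1))\Lambda^2$.

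## 1 Introduction

Differential privacy (DP) limits how much the output distribution of a computation can depend on a single record.

**Definition 1 (Differential privacy [2]).** A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr(M(x)\in S)\le e^{\varepsilon}\Pr(M(x')\in S)+\delta$$
for all neighboring databases $x,x'$ and all sets $S$ of outputs.

For a fixed number of DP steps with fixed parameters, the best guarantee of the composition is known exactly [9, 12]. Many algorithms, however, use their own outputs to decide when to stop. One would like to apply the optimal composition theorem to the steps that were actually run, charge the resulting amount, and keep the rest of the budget. Output differential privacy (ODP), due to Hartmann et al. [5], makes such refunds rigorous.

A small example shows why the refund has a price. An analyst applies randomized response to the same secret bit again and again. At each fixed time, the privacy loss is unlikely to exceed the charge for that time. But the analyst can wait until the answers happen to be unusually informative, and stop then. Hartmann et al. protect against this with a union bound, so $n$ stopping points cost $n\delta$. They also express the exact cost as a maximum over exponentially many sets of outputs, and leave the size of the gap between the two as an open question [5, Sec. 5.2].

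### 1.1 Our contributions

Throughout the paper we write
$$\Lambda=\ln\frac1\delta,\qquad \delta^*(\varepsilon,\delta)=\frac{\delta}{e}\,(\Lambda+3)(\Lambda+\ln\Lambda+3\varepsilon+3).$$

**A bound for any number of stopping points.** Let $\delta\le1/100$. If the charges are at most $\varepsilon$ and are certified by the optimal composition theorem at level $\delta$, then early stopping costs at most $\delta^*(\varepsilon,\delta)$ (Thm. 4). This holds even if the parameters of each step depend on earlier outputs. For example, take $\varepsilon=1$, $\delta=10^{-8}$ and $10^5$ stopping points. The union bound gives $10^{-3}$, whereas $\delta^*<2.2\cdot10^{-6}$.

**Matching lower bounds.** For fixed $\varepsilon>0$ and $\delta\to0$, the example above can cost $(1/e-o(1))\,\delta\Lambda^2$. With only $n=o(\Lambda^2)$ stopping points it can cost $(1-o(1))\,n\delta$ (Thm. 7). So the worst case grows like the union bound until $n$ is of order $\Lambda^2$, and then levels off at $\delta\Lambda^2/e$.

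**The optimal composition theorem as a filter.** Suppose a curator answers adaptively chosen $(\varepsilon_k,\delta_k)$-DP queries as long as the optimal composition theorem certifies $(\varepsilon,\delta)$, with $\delta\le1/100$. Then the interaction is $(\varepsilon,\delta^*)$-DP. This too is sharp for fixed $\varepsilon$ and $\delta\to0$ (Cor. 8).

**Other accountants.** The results above concern steps described by their parameters $(\varepsilon_k,\delta_k)$. For accountants that use full privacy loss distributions, we prove a polylogarithmic bound when all steps share one distribution (Prop. 9). When the distributions differ, the factor can be polynomial in $1/\delta$ (Prop. 10).

### 1.2 Organization of the paper

Sec. 2 reviews earlier work. Sec. 3 sets up the model and gives the upper bound, and Sec. 4 gives the lower bounds. Sec. 5 treats filters, Sec. 6 treats other accountants, and Sec. 7 concludes. The longer proofs are in the appendices.

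## 2 Related work

The closest work is that of Hartmann et al. [5], whose model and question we take up. Output-dependent charges go back to the ex-post privacy of Ligett et al. [11]. Their composition was studied further by Rogers et al. [18]. The optimal composition theorem is due to Kairouz et al. [9] for equal parameters and to Murtagh and Vadhan [12] in general.

Rogers et al. [17] introduced privacy filters and odometers for adaptively chosen parameters. Rényi DP gives filters and odometers [3, 10], as well as ex-post guarantees that permit early stopping [4, 13]. Whitehouse et al. [21] gave a filter that matches advanced composition, and odometers based on time-uniform concentration. The charges in these results come from moment bounds and in general exceed those of the optimal composition theorem. We keep the optimal charges and ask what happens to $\delta$.

The odometers of [17], and those in the information hierarchy of Taylor et al. [19], bound the *probability* that the loss exceeds the charge. For that notion an iterated logarithm of the horizon is unavoidable [17]. ODP is a weaker requirement, because it weights each excess by its size. This is why our bound can be independent of the horizon. ODP is still enough for refunds under standard DP [5, Sec. 3.1].

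Regehr et al. [14] and Tran et al. [20] showed that exact accounting does not in general give a valid filter. For $k$ symmetric queries and budget $(\varepsilon,\delta)$, Regehr et al. prove $(\chi(\varepsilon+1),\chi\delta)$-DP with $\chi=O_{\varepsilon,\delta}(\log k)$, and they ask whether the factor $\log k$ can be reduced. Queries described by $(\varepsilon_k,\delta_k)$ are a subclass of theirs. For this subclass, Cor. 8 removes both the dependence on $k$ and the loss in $\varepsilon$, and gives the asymptotically exact loss in $\delta$.

We use several known tools:

- the method of mixtures of Robbins and Siegmund [15];
- the bounding of a stopping problem by a dominating martingale, familiar from American options [6, 16] (see also [7] for bounds from fixed-time prices);
- a pointwise bound of the kind used to convert Rényi DP to approximate DP [1];
- the entropy argument for Chang's inequality by Impagliazzo et al. [8].

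The new ingredient is Lemma 11. It goes in the unusual direction, from one value of the exact privacy profile to information about all the Rényi moments together, and it loses nothing to leading order.

## 3 Early stopping under optimal composition

We assume that all sets and maps are measurable.

**Definition 2 (ODP [5]).** Let $a(\cdot)$ assign a non-negative *charge* to each output of $M$. Then $M$ is *$(a,\delta')$-ODP* if
$$\Pr(M(x)\in S)\le \mathbb E\big[e^{a(M(x'))}\mathbf 1\{M(x')\in S\}\big]+\delta'$$
for all neighboring $x,x'$ and all $S$.

In [5] the charge is constant on the cells of a countable partition. The composition theorem proved there deducts only the realized charge from the $\varepsilon$-budget, and it deducts $\delta'$ from the $\delta$-budget.

Let $g(y)=(1-e^{-y})_+$, with $g(\infty)=1$. Given $\varepsilon_1,\dots,\varepsilon_k\ge0$, let $\xi_1,\dots,\xi_k$ be independent signs with $\Pr(\xi_j=1)=e^{\varepsilon_j}/(1+e^{\varepsilon_j})$. Define
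$$L_k=\sum_{j\le k}\varepsilon_j\xi_j,\qquad H_k(a)=\mathbb E\,g(L_k-a),\qquad \psi_k(\lambda)=\sum_{j\le k}\ln\mathbb E\,e^{\lambda\varepsilon_j\xi_j}.$$
Given also $\delta_1,\dots,\delta_k$, define
$$\Delta_k(a)=1-(1-H_k(a))\prod_{j\le k}(1-\delta_j).$$

*Randomized response* with parameters $(\varepsilon_j,\delta_j)$ takes a bit $b$ and reveals it with probability $\delta_j$. Otherwise it returns $(-1)^b\xi_j$.

**Theorem 3 ([9, 12]).**

1. For every $(\varepsilon_j,\delta_j)$-DP mechanism $M$ and neighbors $x^0,x^1$, there is a randomized map that turns randomized response on $b$ into a sample of $M(x^b)$, for both values of $b$.
2. For fixed parameters and $a\ge0$, the number $\Delta_k(a)$ is the least $\delta$ such that every adaptive composition of $(\varepsilon_j,\delta_j)$-DP mechanisms, $j\le k$, is $(a,\delta)$-DP.

### 3.1 The composition experiment

Alg. 1 lets an adversary choose both the parameters and the time to stop. The horizon $I$ is finite but arbitrary. The symbols $H_k$, $\psi_k$ and $\Delta_k$ now denote the functions above, evaluated at the realized parameters as if these had been fixed in advance.

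> **Algorithm 1.** $\mathrm{StoppedComposition}(\mathcal A,\varepsilon,\delta,b)$
>
> 1. For $k=1,2,\dots$, until $\mathcal A$ stops after some number $\tau\le I$ of rounds:
>    - $\mathcal A$ chooses neighbors $x^{k,0},x^{k,1}$, parameters $(\varepsilon_k,\delta_k)$, and an $(\varepsilon_k,\delta_k)$-DP mechanism $M_k$.
>    - $\mathcal A$ receives $M_k(x^{k,b})$.
> 2. $\mathcal A$ names a charge $a\in[0,\varepsilon]$ with $\Delta_\tau(a)\le\delta$.
> 3. Return the view $V^b$, which consists of the coins of $\mathcal A$ and the answers.

We consider adversaries that can always complete step 2. The charge is a function $a(V^b)$ of the view. It need not be the smallest valid one, so the approximation algorithm of [12] may be used to find it.

**Theorem 4.** Let $\varepsilon>0$ and $0<\delta\le1/100$. For every adversary in Alg. 1 and every set $S$ of views,
$$\Pr(V^0\in S)\le\mathbb E\big[e^{a(V^1)}\mathbf 1\{V^1\in S\}\big]+\delta^*(\varepsilon,\delta).$$

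The proof uses one mixture of exponential martingales, which is the same for all parameter sequences. For $0\le\lambda\le1/\delta$ put
$$\kappa(\lambda)=\min\Big\{1,\frac1{e\lambda}\Big\},\qquad c_0=3+3\varepsilon+\ln\Lambda,\qquad W(\lambda)=c_0+2\ln\frac{\kappa(\lambda)}\delta .$$
Then $W\ge c_0-2>0$. Since $g(y)\le\min\{1,y_+\}$, we also have
$$g(y)\le\kappa(\lambda)e^{\lambda y}\quad\text{for all real }y.\tag{1}$$

**Lemma 5.** Let $0<\delta\le1/100$ and $\beta=\delta(\Lambda+4)$. For every sequence $\varepsilon_1,\dots,\varepsilon_k\ge0$, every $a\le\varepsilon$ with $H_k(a)\le\delta$, and every real $y$,
$$(1-\beta)\,g(y-a)\le\delta\int_0^{1/\delta}W(\lambda)\kappa(\lambda)\,e^{\lambda y-\psi_k(\lambda)}\,d\lambda .$$

We prove the lemma in Appendix A. The idea is to tilt the law of $L_k$ by $e^{\lambda L_k}$ and let $\lambda$ grow. Eventually the mass must move past $a$. The speed at which it does so is controlled by the correlations between the signs $\xi_j$ and $g(L_k-a)$, and entropy bounds these correlations. No normal approximation is involved, so the $\varepsilon_j$ can be arbitrary.

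*Proof of Thm. 4.* By Thm. 3(1), the view can be generated from randomized responses on $b$ and from coins that are independent of $b$. Fix these coins. Each parameter and each decision to stop is then a function of the earlier responses. Let $A_k$ be the event that none of the first $k$ responses reveals $b$. Under $b=0$, the log-likelihood ratio $L$ of the stopped sequence of responses equals $L_\tau$ on $A_\tau$ and $+\infty$ otherwise. For every event $S$,
$$\Pr\nolimits_0(S)-\mathbb E_1[e^a\mathbf 1_S]\le\mathbb E_0[(1-e^{a-L})\mathbf 1_S]\le\mathbb E_0\,g(L-a).\tag{2}$$

From now on $b=0$. The condition $\Delta_\tau(a)\le\delta$ implies both $H_\tau(a)\le\delta$ and $\prod_{j\le\tau}(1-\delta_j)\ge1-\delta$. The process $\mathbf 1_{A_k}/\prod_{j\le k}(1-\delta_j)$ is a martingale with mean one, so $\Pr(A_\tau)\ge1-\delta$.

For each $\lambda$, the process $\mathbf 1_{A_k}e^{\lambda L_k-\psi_k(\lambda)}$ is a non-negative supermartingale that starts at one. Apply Lemma 5 to the realized parameters with $y=L_\tau$, and take expectations. This gives
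$$\mathbb E\,g(L-a)\le\delta+\frac{\delta}{1-\beta}\int_0^{1/\delta}W\kappa\,d\lambda .$$
On $[1/e,1/\delta]$ substitute $s=\ln(\kappa/\delta)$. Then
$$e\int_0^{1/\delta}W\kappa\,d\lambda=c_0+2\Lambda+\int_{-1}^{\Lambda}(c_0+2s)\,ds=(\Lambda+2)(\Lambda+c_0)-1 .$$
For $\delta\le1/100$ we have $(\Lambda+2)\beta/(1-\beta)<0.63$ and $e/(\Lambda+c_0)<0.3$. Hence
$$\mathbb E\,g(L-a)\le\frac\delta e(\Lambda+3)(\Lambda+c_0)=\delta^*.$$
Averaging over the coins completes the proof. ∎

### 3.2 The gap to the union bound

We now return to the setting of [5, Sec. 5]. An *instance* consists of fixed parameters $(\varepsilon_k,\delta_k)$, stopping points $k_1<\dots<k_n$, and charges $a_1,\dots,a_n\ge0$. An iterative mechanism for the instance runs adaptive $(\varepsilon_k,\delta_k)$-DP steps. It stops at one of the $k_i$, based on the outputs so far, releases these outputs, and is charged $a_i$.

Let $\mathrm{OptDel}$ be the least $\delta'$ for which all such mechanisms are $(a,\delta')$-ODP. The union bound of [5] states that $\mathrm{OptDel}\le\sum_i\Delta_{k_i}(a_i)$. In fact the largest term of this sum determines $\mathrm{OptDel}$ up to the factor $\delta^*/\delta$.

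**Corollary 6.** Consider an instance with charges at most $\varepsilon$ and with $\delta:=\max_i\Delta_{k_i}(a_i)\in(0,1/100]$. Then
$$\delta\le\mathrm{OptDel}\le\delta^*(\varepsilon,\delta).$$

*Proof.* For the first inequality, always stop at the maximizing $k_i$ and use Thm. 3(2). The second is a special case of Thm. 4. ∎

So if all $n$ terms equal $\delta$, the union bound exceeds the truth by a factor between $n\delta/\delta^*$ and $n$, on every such instance.

## 4 Lower bounds

Let $G_n(\varepsilon,\delta)$ be the supremum of $\mathrm{OptDel}$ over instances with at most $n$ stopping points, charges $a_i\le\varepsilon$, and $\Delta_{k_i}(a_i)\le\delta$ for all $i$. Let $G=\sup_nG_n$. For $\delta\le1/100$, the union bound and Thm. 4 give $G_n\le\min\{n\delta,\delta^*\}$. Both terms are needed.

**Theorem 7.** Fix $\varepsilon>0$.

1. As $\delta\to0$,
$$G(\varepsilon,\delta)=\Big(\frac1e+o(1)\Big)\,\delta\ln^2\frac1\delta .$$
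2. For every $\eta\in(0,1)$ there is a $c>0$ such that $G_n(\varepsilon,\delta)\ge(1-\eta)\,n\delta$ for all sufficiently small $\delta$ and all $n\le c\Lambda^2$.

Both lower bounds hold already for instances in which all $\varepsilon_k$ are equal and all $\delta_k$ are zero.

In particular, $G_n=\Theta(\delta\min\{n,\Lambda^2\})$ for fixed $\varepsilon$ and small $\delta$, uniformly in $n$.

The proof is in Appendix B. The following heuristic explains the constant. With many small steps, the privacy loss behaves like a Brownian motion in the time $t=\sum\varepsilon_k^2$. Near the charge, its density decays at some exponential rate $\lambda$. An analyst who waits for an excess $u$ gains an amount proportional to $ue^{-\lambda u}$. The best choice is $u=1/\lambda$, which produces the factor $1/e$. The analyst then gains $(2s/e)\delta$ per unit of $s=\ln(\sqrt t/\delta)$, and $s$ runs from $0$ to about $\Lambda$.

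## 5 Application to privacy filters

The *optimal composition filter* with budget $(\varepsilon,\delta)$ answers the $k$-th query if $\Delta_k(\varepsilon)\le\delta$, and halts otherwise. It is the natural filter of [14] for queries that are described by parameters $(\varepsilon_k,\delta_k)$.

**Corollary 8.** For $0<\delta\le1/100$, every interaction with this filter over a finite horizon is $(\varepsilon,\delta^*(\varepsilon,\delta))$-DP. For fixed $\varepsilon>0$ and $\delta\to0$, the least $\delta'$ such that all these interactions are $(\varepsilon,\delta')$-DP is $(1/e+o(1))\,\delta\Lambda^2$. The lower bound uses only pure DP queries.

*Proof.* The upper bound is Thm. 4 with the constant charge $a=\varepsilon$.

For the lower bound, fix a small $\eta>0$. Put $p=e^\varepsilon/(1+e^\varepsilon)$ and $\tilde\delta=(1-\eta)\delta/p$. Take the instance of Appendix B.1 for $\eta$ and $\tilde\delta$. Its charges are $o(1)$, it has $\sum\varepsilon_k^2\le2\tilde\delta^{2\eta}$, and its stopping rule achieves
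$$\mathbb E\,g(L_\tau-a)\ge(1-6\eta)\,\tilde\delta\ln^2(1/\tilde\delta)/e.$$

After stopping at $k_i$, the analyst spends the refund on one more randomized response, with parameters $(\varepsilon-a_i,0)$. It is truthful with probability $p_i$, where $p-o(1)\le p_i\le p$. For the whole sequence the filter computes
$$p_iH_{k_i}(a_i)+(1-p_i)H_{k_i}(2\varepsilon-a_i)\le(1-\eta)\delta+\Pr(L_{k_i}>\varepsilon).$$
The last term is $o(\delta)$ by Hoeffding's inequality. So the filter accepts the whole sequence. It also accepts every prefix, since appending a step cannot decrease $\Delta$.

On the event that the total loss exceeds $\varepsilon$, both inequalities in (2) are equalities. Keeping only the outcomes in which the last answer is truthful gives
$$\delta'\ge(p-o(1))\,\mathbb E\,g(L_\tau-a)\ge(1-7\eta-o(1))\,\delta\Lambda^2/e .$$
Since $\eta$ was arbitrary, the claim follows. ∎

Thus the loss in Thm. 7(1) is not an artifact of the definition of ODP. It appears in the ordinary DP guarantee once the refund is spent.

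## 6 Other accountants

The union bound of [5] applies to every composition theorem, so it is natural to ask how far our improvement extends.

Say that a pair of distributions $P_k\ll Q_k$ *dominates* step $k$ if, for every history and all neighbors, one randomized map sends $P_k$ and $Q_k$ to the two output distributions. In this section, $L_k$ is the sum of the independent losses $\ln(dP_j/dQ_j)$, $j\le k$, each drawn under $P_j$. An exact accountant certifies the charge $a_i$ at level $\delta$ if
$$\mathbb E\,g(L_{k_i}-a_i)\le\delta.\tag{3}$$

**Proposition 9.** Let $0<\delta<1$. Suppose that all steps are dominated by the same pair and that (3) holds for all $i$. Then the iterative mechanism is $(a,\delta')$-ODP with
$$\delta'=10\,\delta\,\big(1+\lceil8\Lambda\rceil\ln(k_n/k_1)\big).$$

This covers noisy stochastic gradient descent with a constant noise multiplier and Poisson sampling rate, where one applies it separately to the addition and the removal of a record. The proof is in Appendix C. If the pairs may differ from step to step, no such bound holds.

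**Proposition 10.** Let $0<\varepsilon\le1$ and $n^4\le\varepsilon/(8\delta)$. There are $n$ non-adaptive steps, and charges at most $\varepsilon$ that satisfy (3) after each step, such that early stopping forces $\delta'\ge n\delta/4$.

*Proof.* Put $u=\varepsilon/(2n)$, $p=n\delta/\varepsilon$ and $r_k=\varepsilon/2+ku$. On the bit $0$, step $k$ returns $1$ with probability $p$, returns $-1$ with probability $pe^{-r_k}$, and returns $0$ otherwise. On the bit $1$ the signs are reversed. The loss of the step is $r_k$ times its output. Let $a_k=r_{k-1}$.

Let $N$ be the number of outputs equal to $1$ among the first $k$. If $N\le1$, then $L_k-a_k\le u$, and $L_k-a_k\le 0$ unless the $k$-th output is $1$. If $N\ge2$, then $L_k-a_k\le N(N-1)\varepsilon$. Therefore
$$\mathbb E\,g(L_k-a_k)\le pu+\varepsilon(np)^2\le\delta.$$

Now stop at the first non-zero output. Since $np\le1/8$ and $g(u)\ge3u/4$,
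$$\delta'\ge np(1-2np)\,g(u)\ge n\delta/4.\qquad∎$$

## 7 Conclusions

For fixed $\varepsilon$ and $\delta\to0$, reading the optimal composition theorem at an adaptively chosen time multiplies $\delta$ by $(1/e+o(1))\ln^2(1/\delta)$ in the worst case. The simplest adversary, who repeats one pure DP query and only decides when to stop, already attains this. Unequal parameters and adaptively chosen parameters add nothing to leading order.

We have not determined the lower-order terms, nor the best constant in Prop. 9. It would also be useful to know which other families of mechanisms satisfy an analogue of Lemma 5.

## A Proof of Lemma 5

The parameters $\varepsilon_1,\dots,\varepsilon_k$ are fixed here. We discard those that are zero and drop the index $k$. The function $H$ is continuous and tends to $1$ at $-\infty$, and decreasing $a$ only strengthens the claim. So we may assume $H(a)=\delta$, where $a$ is now allowed to be negative.

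Let $P$ be the law of the signs, and put
$$Y=L-a,\qquad f(\lambda)=\lambda a-\psi(\lambda).$$
Define probability measures $P_\lambda$ and $\tilde P$ by
$$\frac{dP_\lambda}{dP}=e^{f(\lambda)}e^{\lambda Y},\qquad\frac{d\tilde P}{dP}=\frac{g(Y)}{\delta},$$
and let $D=\mathrm{KL}(\tilde P\,\|\,P)$. Expectations without a subscript are under $P$.

**Lemma 11.** If $H(a)=\delta\in(0,1)$, then
$$1-4\delta\le\delta\int_0^{1/\delta}e^{f(\lambda)}\big(2+3a+f(\lambda)+D\big)\,d\lambda .$$

*Proof.* For $\lambda\ge0$ write $\alpha=\lambda+1$, and let $F(\lambda)=\mathbb E_\lambda\,g(\alpha Y)$. Then $F(0)=\delta$. Since $1-g(\alpha y)\le e^{-\lambda y}$ for all real $y$,
$$F(\lambda)\ge1-e^{f(\lambda)}.\tag{4}$$
Differentiating the finite sum that defines $F$ gives
$$F'(\lambda)=\mathbb E_\lambda[Y_+e^{-\alpha Y}]+\sum_j\varepsilon_j\operatorname{Cov}_\lambda\big(\xi_j,g(\alpha Y)\big).\tag{5}$$
The first term equals $e^f\,\mathbb E[Y_+e^{-Y}]$. It is at most $\delta e^f$, because $y_+e^{-y}\le g(y)$.

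**Step 1: a two-point inequality.** For $h>0$ and all real $y$,
$$e^{\lambda y}\big[g(\alpha(y+h))-g(\alpha(y-h))\big]\le\frac{\sinh\alpha h}{\sinh h}\big[g(y+h)-g(y-h)\big].\tag{6}$$
For $y\le-h$ both sides vanish. For $y\ge h$ both sides equal $2e^{-y}\sinh\alpha h$. In between, put $z=y+h\in(0,2h)$. The left side divided by $g(z)$ is
$$e^{-\lambda h}\,\frac{e^{\alpha z}-1}{e^z-1}.$$
This is non-decreasing in $z$ because $v\mapsto v^\alpha$ is convex. At $z=2h$ it equals $\sinh(\alpha h)/\sinh h$.

**Step 2: one coordinate.** Put $p_j=\Pr(\xi_j=1)$, $q_j=1-p_j$, and
$$x_j=\frac{\varepsilon_j}2,\qquad\theta_j=\Big(\lambda+\frac12\Big)\varepsilon_j,\qquad m_j=\mathbb E\,e^{\lambda\varepsilon_j\xi_j}=\frac{\cosh\theta_j}{\cosh x_j}.$$
The mean of $\xi_j$ is $\tanh x_j$ under $P$ and $\tanh\theta_j$ under $P_\lambda$. Denote its shifts under $P_\lambda$ and under $\tilde P$ by
$$d_j=\tanh\theta_j-\tanh x_j\ge0,\qquad\mu_j=\operatorname{Cov}(\xi_j,g(Y))/\delta .$$
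Since $g$ is non-decreasing and $\xi_j\le1$, we have $0\le\mu_j\le1-\tanh x_j$.

Let $Y_j=Y-\varepsilon_j\xi_j$. Under $P_\lambda$ the signs are independent, and the two probabilities of $\xi_j$ have product $p_jq_j/m_j^2$. The other signs have joint density $m_je^fe^{\lambda Y_j}$ with respect to $P$. Hence
$$\operatorname{Cov}_\lambda(\xi_j,g(\alpha Y))=\frac{2p_jq_j}{m_j}\,e^f\,\mathbb E\Big[e^{\lambda Y_j}\big(g(\alpha(Y_j+\varepsilon_j))-g(\alpha(Y_j-\varepsilon_j))\big)\Big].$$
In the same way, $\delta\mu_j=2p_jq_j\,\mathbb E[g(Y_j+\varepsilon_j)-g(Y_j-\varepsilon_j)]$. By (6), the $j$-th summand in (5) is therefore at most $\delta e^f\,t_j\mu_j$, where
$$t_j=\frac{\varepsilon_j\sinh\alpha\varepsilon_j}{m_j\sinh\varepsilon_j}=x_j\coth x_j\,\tanh\theta_j+x_j\le d_j+3x_j .$$
The last step uses $x\coth x\le1+x$ and $\tanh x\le x$.

We claim that
$$t_j\mu_j\le\tfrac12d_j^2+\tfrac12\mu_j^2+3\varepsilon_j\tanh\theta_j.\tag{7}$$
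Dropping the index, it suffices to show
$$3x\mu-\tfrac12(\mu-d)^2\le6x(d+\tanh x).$$
If $x\le1/2$, then the left side is at most $3xd+\frac92x^2$, and $\tanh x\ge3x/4$. If $x>1/2$, then $\tanh x\ge1/3$, so $\mu\le1-\tanh x\le2\tanh x$. In both cases (7) follows.

**Step 3: summing over the coordinates.** The measure $P$ is a product. So the relative entropy of any measure with respect to $P$ is at least the sum of the relative entropies of its marginals. Pinsker's inequality for each marginal gives
$$\tfrac12\sum_j\mu_j^2\le D,\qquad\tfrac12\sum_jd_j^2\le\mathrm{KL}(P_\lambda\|P)=\lambda\psi'-\psi=f-\lambda f'.$$
Also $\sum_j\varepsilon_j\tanh\theta_j=\psi'=a-f'$. Combining these with (5) and (7),
$$F'\le\delta e^f\big(1+D+f-\lambda f'+3a-3f'\big).$$

**Step 4: integration.** We have $f(0)=0$ and
$$-\delta\int_0^{1/\delta}\lambda f'e^f\,d\lambda=-e^{f(1/\delta)}+\delta\int_0^{1/\delta}e^f\,d\lambda,\qquad-\int_0^{1/\delta}f'e^f\,d\lambda\le1 .$$
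Therefore
$$F(1/\delta)+e^{f(1/\delta)}\le4\delta+\delta\int_0^{1/\delta}e^f(2+3a+f+D)\,d\lambda .$$
By (4), the left side is at least $1$. ∎

*Proof of Lemma 5.* We bound $f$ and $D$ by quantities that do not depend on the sequence $(\varepsilon_j)$. By (1),
$$\delta e^{f}=\mathbb E_\lambda[g(Y)e^{-\lambda Y}]\le\kappa,$$
so $f\le\ln(\kappa/\delta)$. Next, with the convention $0\ln0=0$,
$$\delta e^fD=\mathbb E_\lambda\Big[g(Y)e^{-\lambda Y}\ln\frac{g(Y)}\delta\Big]=\delta e^f\ln\frac{e\Lambda\kappa}{\delta}+R(\lambda),$$
where
$$R(\lambda)=\mathbb E_\lambda\Big[g(Y)e^{-\lambda Y}\ln\frac{g(Y)}{e\Lambda\kappa}\Big].$$
For $\lambda\le1$ we have $e\Lambda\kappa\ge1$, so $R(\lambda)\le0$. For $\lambda>1$ we have $e\kappa=1/\lambda$. Using $g(y)\le y_+$, and then writing $z=\Lambda+s$, we get
$$R(\lambda)\le\frac1\lambda\sup_{z\ge\Lambda}ze^{-z}\ln\frac z\Lambda\le\frac{e^{-\Lambda}}\lambda\sup_{s\ge0}(s+s^2)e^{-s}\le\frac\delta\lambda .$$
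Thus $\int_0^{1/\delta}R\,d\lambda\le\delta\Lambda$. Since $a\le\varepsilon$, Lemma 11 now yields
$$1-\beta\le\delta\int_0^{1/\delta}W(\lambda)\,e^{\lambda a-\psi(\lambda)}\,d\lambda .$$
Multiply by $g(y-a)$, and apply (1) under the integral. ∎

## B Proof of Thm. 7

The upper bound in part 1 follows from Thm. 4. For the lower bounds, let $B$ be a standard Brownian motion and let $X_t=B_t+t/2$. Let $Z$ be a standard normal variable with density $\varphi$.

**Lemma 12.** Let $0<t_1<\dots<t_n$, and let $a_i\in[0,\varepsilon]$ satisfy $\mathbb E\,g(X_{t_i}-a_i)<\delta$. Given real thresholds $b_i$, let $J$ be the first $i$ with $X_{t_i}>b_i$, or $n$ if there is none. Then
$$G_n(\varepsilon,\delta)\ge\mathbb E\,g(X_{t_J}-a_J).$$

*Proof.* Let every step be randomized response with parameters $(N^{-1/2},0)$, applied to a bit on which two neighboring databases differ. Let $k_i=\lceil Nt_i\rceil$. As $N\to\infty$, the loss of one step has mean $(1+o(1))/(2N)$ and variance $(1+o(1))/N$. By the central limit theorem, $(L_{k_i})_i$ converges in distribution to $(X_{t_i})_i$. In particular, $\Delta_{k_i}(a_i)<\delta$ for large $N$.

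The loss is a function of the outputs, so the mechanism may stop at the first $k_i$ with $L_{k_i}>b_i$. Taking $S=\{L_\tau>a\}$ in (2) gives equality there, so $\mathrm{OptDel}\ge\mathbb E\,g(L_\tau-a)$. This payoff is a bounded function of $(L_{k_i})_i$ that is continuous outside a finite union of hyperplanes. Its expectation therefore converges to $\mathbb E\,g(X_{t_J}-a_J)$. ∎

### B.1 Many stopping points

Fix $\eta\in(0,1/10)$. All $o(1)$ terms refer to $\delta\to0$ and are uniform over the stated ranges. Let $T_0=\delta^{2-2\eta}$ and $T_1=\delta^{2\eta}$. For $t\in[T_0,T_1]$ put
$$s(t)=\ln(\sqrt t/\delta)\in[\eta\Lambda,(1-\eta)\Lambda],$$
and define $z=z(t)>0$ by
$$\sqrt t\,\varphi(z)=(1-\eta)\,\frac{2\,s(t)\,\delta}{e}.\tag{8}$$
Then $z^2=(2+o(1))s(t)$. Define the charge
$$a(t)=t/2+(z-1/z)\sqrt t .$$
It is positive and $o(1)$, so it lies in $[0,\varepsilon]$ for small $\delta$.

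**The charges are valid.** For $y>0$ we have $\mathbb E(Z-y)_+\le\varphi(y)/y^2$. Also $\varphi(z-1/z)\le e\,\varphi(z)$. By (8),
$$\mathbb E\,g(X_t-a(t))\le\frac{e\sqrt t\,\varphi(z)}{(z-1/z)^2}=(1-\eta+o(1))\,\delta<\delta .$$

**The stopping rule.** Let
$$\tau=\inf\{t\in[T_0,T_1]:B_t>z(t)\sqrt t\},\qquad C=\{T_0<\tau<T_1\}.$$
On $C$ we have $B_\tau=z(\tau)\sqrt\tau$, so the excess over the charge is $X_\tau-a(\tau)=\sqrt\tau/z(\tau)=o(1)$.

Apply the same threshold rule on finite grids in $[T_0,T_1]$ whose mesh tends to zero. The set of times above the threshold is relatively open, so on $C$ the grid stopping times converge to $\tau$. Lemma 12 and Fatou's lemma give
$$G(\varepsilon,\delta)\ge(1-o(1))\,\mathbb E\Big[\frac{\sqrt\tau}{z(\tau)}\mathbf 1_C\Big].\tag{9}$$

**A change of measure.** In this subsection, let $\mathbb E_\lambda$ refer to the law under which $B_t=\tilde B_t+\lambda t$ for a standard Brownian motion $\tilde B$. On $C$, the likelihood ratio at time $\tau$ is $e^{\lambda B_\tau-\lambda^2\tau/2}$, and
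$$\int_{\mathbb R}e^{\lambda B_\tau-\lambda^2\tau/2}\,d\lambda=\frac1{\sqrt\tau\,\varphi(z(\tau))}.$$
By (8) and Tonelli's theorem,
$$\mathbb E\Big[\frac{\sqrt\tau}{z(\tau)}\mathbf 1_C\Big]=(1-\eta)\frac{2\delta}e\int_{\mathbb R}\mathbb E_\lambda\Big[\frac{s(\tau)\sqrt\tau}{z(\tau)}\mathbf 1_C\Big]d\lambda.\tag{10}$$

**Locating the stopping time.** Consider the event that $|\tilde B_t|\le\Lambda^{1/4}\sqrt t$ for all $t\in[T_0,T_1]$. On an interval $[t,2t]$ this fails with probability at most $2e^{-\sqrt\Lambda/4}$. Since $O(\Lambda)$ such intervals cover $[T_0,T_1]$, the event has probability $1-o(1)$.

Suppose that it occurs and that $\delta^{-2\eta}\le\lambda\le\delta^{2\eta-1}$. Recall that $z=\Theta(\sqrt\Lambda)$. We have
$$\frac{B_{T_0}}{\sqrt{T_0}}\le\Lambda^{1/4}+\delta^\eta<z(T_0),\qquad\frac{B_{T_1}}{\sqrt{T_1}}\ge\delta^{-\eta}-\Lambda^{1/4}>z(T_1).$$
So $C$ occurs, and $|\lambda\sqrt\tau-z(\tau)|\le\Lambda^{1/4}$. It follows that
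$$\frac{\sqrt\tau}{z(\tau)}=\frac{1+o(1)}\lambda,\qquad s(\tau)\ge\ln\frac1{\lambda\delta}.$$
The integral in (10) is therefore at least
$$(1-o(1))\int_{\delta^{-2\eta}}^{\delta^{2\eta-1}}\ln\frac1{\lambda\delta}\,\frac{d\lambda}\lambda=(1-o(1))(1-4\eta)\frac{\Lambda^2}2 .$$

Combine this with (9) and (10). For small $\delta$, a fine enough grid and a large enough $N$ give an instance and a stopping rule with
$$\mathbb E\,g(L_\tau-a)\ge(1-6\eta)\,\delta\Lambda^2/e.$$
This instance has charges $o(1)$ and $\sum\varepsilon_k^2\le2T_1$, as used in Cor. 8. Letting $\eta\to0$ proves part 1. ∎

### B.2 Few stopping points

Choose $A$ with $(1+A)e^{-A}\le\eta/4$. Let $n\le c\Lambda^2$, where $c$ will be chosen small in terms of $\eta$. Put
$$\gamma=\frac{\Lambda}{4n},\qquad s_i=\frac\Lambda4+i\gamma,\qquad\sqrt{t_i}=\delta e^{s_i}\le\sqrt\delta .$$
Note that $\gamma\Lambda\ge1/(4c)$. Define $z_i$ by $\mathbb E(Z-z_i)_+=e^{-s_i}$. The $z_i$ increase with $i$, and $z_i^2=(2+o(1))s_i\ge\Lambda/3$.

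The charges $a_i=t_i/2+z_i\sqrt{t_i}$ are positive and $o(1)$. They satisfy $\mathbb E\,g(X_{t_i}-a_i)<\delta$, because $g(y)<y$ for $y>0$. Write $Z_i=B_{t_i}/\sqrt{t_i}$, and stop at the first $i$ with $Z_i>z_i$.

Let $C_i=\{z_i<Z_i\le z_i+A/z_i\}$. The substitution $v=z_i(Z_i-z_i)$ shows that
$$\mathbb E[g(X_{t_i}-a_i)\mathbf 1_{C_i}]=(1+o(1))\,\delta\int_0^Ave^{-v}\,dv\ge(1-\eta/2)\,\delta .$$
It remains to show that, given any value of $Z_i$ in this range, the rule has stopped before $i$ with probability at most $\eta/2$.

Let $j<i$, $u=(i-j)\gamma$ and $y=1-e^{-u/2}$. Then $y\ge\min\{u,1\}/3$. The standard bound $\Pr(Z>z)\ge z\varphi(z)/(1+z^2)$ shows that $-\ln\mathbb E(Z-z)_+$ has derivative at least $z$. Since $z_j\ge2$, this gives
$$z_i\le z_j+u\le z_je^{u/2}.$$
Given $Z_i$, the variable $Z_j$ is normal with mean $e^{-u}Z_i$ and variance $1-e^{-2u}\le4y$. For small $c$ and $\delta$ we have $z_j^2y\ge\Lambda\min\{u,1\}/9\ge2A$. So on $C_i$,
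$$z_j-e^{-u}Z_i\ge z_jy-A/z_j\ge z_jy/2,$$
and hence
$$\Pr(Z_j>z_j\mid Z_i)\le e^{-z_j^2y/32}\le e^{-\Lambda\min\{u,1\}/288}.$$
The sum over $j<i$ is at most
$$\sum_{l\ge1}e^{-l/(1152c)}+c\Lambda^2e^{-\Lambda/288},$$
which is below $\eta/2$ for small $c$ and $\delta$. Each of the $n$ stopping points thus contributes at least $(1-\eta)\delta$ to the payoff. Lemma 12 now gives part 2. ∎

## C Proof of Prop. 9

Simulate the steps from the dominating pair, as in the proof of Thm. 4. By (2), it suffices to bound $\mathbb E\max_ig(L_{k_i}-a_i)$.

Let $N=\lceil8\Lambda\rceil$. Working down from $k_n$, we can cover the stopping points by at most $1+N\ln(k_n/k_1)$ windows $[t(1-1/N),t]$ with integer $t$. We show that each window contributes at most $10\delta$.

Fix a window that contains a stopping point. For each $k_i$ in it, let $m_i$ be a median of $L_t-L_{k_i}$, and let $x=\min_i(a_i+m_i)$. Given a real $v$, consider the first stopping point in the window with $L_{k_i}-a_i\ge v$. With conditional probability at least $1/2$, the remaining increment is at least $m_i$, and then $L_t-x\ge v$. This is Lévy's maximal argument. Integrating over $v$ gives
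$$\mathbb E\max_{i\text{ in the window}}g(L_{k_i}-a_i)\le2\,\mathbb E\,g(L_t-x).$$

Let $i$ attain the minimum that defines $x$. If $k_i=t$, then $\mathbb E\,g(L_t-x)\le\delta$ by (3). Otherwise choose $N$ disjoint blocks of $t-k_i$ steps among the first $t$ steps, one of which is $(k_i,t]$. Call a block *low* if its total loss is at most $m_i$.

If the block $(k_i,t]$ is low, then $L_t-x\le L_{k_i}-a_i$. By (3),
$$\mathbb E\big[g(L_t-x)\mathbf 1\{\text{the block is low}\}\big]\le\delta .$$
By exchangeability, the same bound holds for every block. So the number $K$ of low blocks satisfies $\mathbb E[K\,g(L_t-x)]\le N\delta$.

The blocks are independent, and each is low with probability at least $1/2$. Hoeffding's inequality gives $\Pr(K<N/4)\le e^{-N/8}\le\delta$. Since $g\le1$, we conclude that $\mathbb E\,g(L_t-x)\le4\delta+\delta$, so the window contributes at most $10\delta$. ∎
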